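\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Px}{\mathbf{\Phi}_x}
\newcommand{\Pu}{\mathbf{\Phi}_u}
\newcommand{\nm}[1]{\lVert #1\rVert}

\title{\bf A Short Proof of Recursive Feasibility and Input-to-State Stability for Lumped Uncertainty SLS MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the closed-loop guarantees of the adaptive horizon robust model predictive controller of Chen, Matni, Morari and Preciado. We keep their setting: norm-bounded model uncertainty, a positive disturbance bound, compact polytopic constraints, a robustly invariant terminal set, and positive definite quadratic costs with a terminal decrease condition. The controller is shown to be recursively feasible, and input-to-state stable with respect to the lumped uncertainty on its whole feasible set. We read a feasible solution as a list of affine functions on a cube. Substituting the observed disturbance for the first variable gives feasibility, and one convexity inequality gives stability with explicit constants. No controller is reconstructed, and no regularity of the value function is used. The feasible set contains the region of attraction of the original paper and takes its place, since an example shows that the latter need not be invariant.
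\end{abstract}

\section{Introduction}
A robust model predictive control (MPC) law solves a new optimization problem at every time step. Two things must therefore be proved about it: that the problem stays feasible whatever the uncertainty does, and that the resulting closed loop is stable. Both are usually obtained by turning the current solution into a candidate for the next step.

For additive disturbances, this is well understood for policies that are affine in past disturbances \cite{lofberg,gkm}, and for the related parameterization by System Level Synthesis (SLS) \cite{sls,sieber21}. Model uncertainty is harder, because its effect depends on the policy being designed. Bujarbaruah et al.\ \cite{buj} bound the total uncertainty by a constant computed offline, and obtain recursive feasibility and input-to-state stability (ISS) by optimizing the horizon online. Chen et al.\ \cite{chen} make the bounds decision variables, in a method they call lumped uncertainty SLS MPC. Their main result is that both guarantees persist. Later work treats polytopic model uncertainty \cite{chen24} and changes the terminal conditions to allow a fixed horizon \cite{sieber24}.

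The proof in \cite{chen} passes from system responses to a state feedback controller, truncates the controller, and passes back. It then appeals to parametric quadratic programming and to a Lipschitz estimate. We show that these steps can be dropped. The paper contributes the following.
\begin{enumerate}
\item For a robustly invariant terminal set, we obtain recursive feasibility \cite[Theorem~4]{chen} by substituting a value for one variable. The constraint that couples the uncertainty bounds to the policy is preserved by the triangle inequality.
\item Under the additional cost assumptions of \cite{chen}, we obtain ISS with respect to the lumped uncertainty \cite[Theorem~5]{chen} from one convexity inequality, the same for every horizon. This argument uses a positive disturbance bound, as \cite{chen} does. The appendix treats a zero bound separately.
\item We show by example that two assertions made along the way in \cite{chen} fail as worded. The region of attraction defined there need not be invariant, so we work on the feasible set, which contains it. Also, a prescribed horizon cannot always be shortened by one when the next state is exactly zero. The adaptive horizon guarantees have no such exception.
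\end{enumerate}

The ingredients have precedents. Absorbing the observed disturbance into the constant term of an affine policy is the usual shift of disturbance feedback MPC; see \cite{gkm}, and \cite{sieber21,sieber24} for system responses. The use of horizon one inside the terminal set comes from \cite{buj,chen}. The use of convexity in place of Lipschitz continuity to prove ISS is due to Goulart and Kerrigan \cite{gk}, whose value function is convex. Here the value function is a minimum over horizons, so we apply their idea to the cost of a single solution instead. Bounding a value function through the terminal cost and compactness is standard \cite[Chapter~2]{rmd}.

Section~\ref{sec:form} recalls the controller and Section~\ref{sec:plans} rewrites its constraints. Sections~\ref{sec:rf} and~\ref{sec:iss} prove the two guarantees, without relying on any cited result. Section~\ref{sec:ex} contains a comparison with earlier proofs and the two examples.

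\paragraph{Notation}
We write $\nm{\cdot}$ for the $\ell_\infty$ norm and its induced matrix norm, and $\B$ for the unit ball of $\mathbb{R}^{n_x}$ in this norm. In a block-lower-triangular matrix $\mathbf{\Phi}$, the block in row $t$ and column $i$ is $\Phi^{t,t-i}$, with both indices starting at $0$. The matrix $Z$ has identity blocks on the first block subdiagonal and is otherwise zero. The classes $\mathcal{K}$, $\mathcal{K}_\infty$ and $\mathcal{KL}$ have their usual meaning.

\section{Problem formulation}\label{sec:form}
The plant is
\begin{equation}\label{eq:sys}
x^+=\hat Ax+\hat Bu+\eta,\qquad \eta=\Delta_Ax+\Delta_Bu+w,
\end{equation}
with $x\in\mathbb{R}^{n_x}$ and $u\in\mathbb{R}^{n_u}$. The vector $\eta$ is the \emph{lumped uncertainty}. A triple $(\Delta_A,\Delta_B,w)$ is \emph{admissible} if $\nm{\Delta_A}\le\epsilon_A$, $\nm{\Delta_B}\le\epsilon_B$ and $\nm{w}\le\sigma_w$, and we then call $x^+$ a \emph{successor} of $x$ under $u$. The triple may change at every step. Outside the appendix we assume $\sigma_w>0$, as in the proof of \cite[Theorem~2]{chen}.

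The state, input and terminal sets $\X,\U,\X_f$ are compact polytopes with the origin in their interiors. The stage and terminal costs are $\ell(x,u)=x^\top Qx+u^\top Ru$ and $V_f(x)=x^\top Q_fx$, where $Q,Q_f\succeq0$ and $R\succ0$.

For a state $x$ and a horizon $T\ge1$, let $\mathsf{P}_T(x)$ be the following program from \cite{chen}. Its variables are scalars $\sigma_0,\dots,\sigma_{T-1}$ and block-lower-triangular matrices $\Px,\Pu$ with $T+1$ block rows and columns:
\begin{subequations}
\begin{align}
\text{minimize}\quad&\sum_{t=0}^{T-1}\ell(\Phi_x^{t,t}x,\Phi_u^{t,t}x)+V_f(\Phi_x^{T,T}x)\label{eq:obj}\\
\text{subject to}\quad&(I-Z\hat{\mathbf A})\Px-Z\hat{\mathbf B}\Pu=\Sigma,\label{eq:aff}\\
&f^\top\Phi^{t,t}x+\sum_{i=1}^{t}\nm{f^\top\Phi^{t,t-i}}_1\le b,\label{eq:tight}\\
&\epsilon_A\nu_t(\Px)+\epsilon_B\nu_t(\Pu)+\sigma_w\le\sigma_t,\qquad 0\le t<T.\label{eq:bound}
\end{align}
\end{subequations}
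Here $\hat{\mathbf A}=I\otimes\hat A$, $\hat{\mathbf B}=I\otimes\hat B$, $\Sigma=\operatorname{blkdiag}(I,\sigma_0I,\dots,\sigma_{T-1}I)$, and
\[
\nu_t(\mathbf\Phi)=\nm{\Phi^{t,t}x}+\sum_{i=1}^t\nm{\Phi^{t,t-i}}.
\]
Constraint \eqref{eq:tight} is imposed for each inequality $f^\top y\le b$ defining a set $\mathcal S$, where $(\mathbf\Phi,\mathcal S)$ is $(\Px,\X)$ or $(\Pu,\U)$ for $t<T$, and $(\Px,\X_f)$ for $t=T$.\footnote{The terminal constraint in \cite{chen} has a misprinted subscript $u$ for $x$ in the sum. We omit the tildes on the responses, and write $\X_f,Q_f,V$ for $\X_T,Q_T,J^*_{MPC}$.}

Let $J_T^*(x)$ be the optimal value, equal to $+\infty$ if the program is infeasible. Fix $T_{\max}\ge1$ and put
\[
V(x)=\min_{1\le T\le T_{\max}}J_T^*(x),\qquad \F=\{x: V(x)<\infty\}.
\]
At $x\in\F$, the \emph{adaptive horizon controller} applies $u=\Phi_u^{0,0}x$, taken from an optimal solution at a minimizing horizon. Ties may be broken arbitrarily.

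\begin{problem}
Under the terminal and cost assumptions stated in Sections~\ref{sec:rf} and~\ref{sec:iss}, show that the closed loop never leaves $\F$ and is ISS there.
\end{problem}

\section{System responses as affine functions}\label{sec:plans}
Let $\xi=(\xi_0,\dots,\xi_{T-1})$ be variables in $\mathbb{R}^{n_x}$. For an affine function $g(\xi)=g(0)+\sum_iG_i\xi_i$, define
\[
N(g)=\nm{g(0)}+\sum_i\nm{G_i}.
\]
Substituting a point $d\in\B$ for one of the variables does not increase $N$, because
\begin{equation}\label{eq:tri}
\nm{g(0)+G_id}\le\nm{g(0)}+\nm{G_i}.
\end{equation}
Substituting for all of them shows that $\nm{g(\xi)}\le N(g)$ on $\B^T$.

\begin{definition}[Plan]
A \emph{plan of length $T\ge0$ from $x$} consists of affine functions $x_0,\dots,x_T$ and $u_0,\dots,u_{T-1}$ of $\xi$, and scalars $\sigma_0,\dots,\sigma_{T-1}$. The functions $x_t,u_t$ depend only on $\xi_0,\dots,\xi_{t-1}$, and
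\begin{enumerate}
\item[(P1)] $x_0=x$, and $x_{t+1}=\hat Ax_t+\hat Bu_t+\sigma_t\xi_t$ for $t<T$;
\item[(P2)] on $\B^T$, we have $(x_t,u_t)\in\X\times\U$ for $t<T$, and $x_T\in\X_f$;
\item[(P3)] $\epsilon_AN(x_t)+\epsilon_BN(u_t)+\sigma_w\le\sigma_t$ for $t<T$.
\end{enumerate}
The \emph{cost} of the plan is $C(0)$, where $C$ is the convex function
\[
C(\xi)=\sum_{t=0}^{T-1}\ell(x_t(\xi),u_t(\xi))+V_f(x_T(\xi)).
\]
\end{definition}

A plan of length zero is just a point $x\in\X_f$, with cost $V_f(x)$. Allowing it lets us treat horizon one together with all other horizons.

\begin{lemma}\label{lem:plans}
Let $T\ge1$. Each feasible point of $\mathsf P_T(x)$ defines a plan of length $T$ from $x$, with $u_0=\Phi_u^{0,0}x$ and cost \eqref{eq:obj}. Conversely, a plan of length $T$ from $x$ arises in this way if $x\ne0$, or if all $u_t(0)$ vanish.
\end{lemma}

\begin{proof}
Stack $\mathbf v=(x,\xi_0,\dots,\xi_{T-1})$, and let $x_t,u_t$ be the $t$-th blocks of $\Px\mathbf v$ and $\Pu\mathbf v$. Multiplying \eqref{eq:aff} by $\mathbf v$ gives (P1). The left side of \eqref{eq:tight} is the maximum of $f^\top x_t$ or $f^\top u_t$ on $\B^T$, so \eqref{eq:tight} is equivalent to (P2). Constraint \eqref{eq:bound} is (P3), and \eqref{eq:obj} is $C(0)$.

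For the converse, either hypothesis lets us choose matrices $\Phi_u^{t,t}$ with $\Phi_u^{t,t}x=u_t(0)$. Fill the rest of row $t<T$ of $\Pu$ with the coefficients of $u_t$, and set row $T$ to zero. Define $\Px$ by \eqref{eq:aff}, which is possible because $I-Z\hat{\mathbf A}$ is unit lower triangular. The blocks of $\Px\mathbf v$ obey the recursion (P1), so they are the given $x_t$. The equivalences above now give feasibility.
\end{proof}

The plans of a given length, with $x$ allowed to vary, form a compact set. Indeed, (P1)--(P3) are closed conditions, and (P2) bounds every coefficient, including the coefficient $\sigma_tI$ of $\xi_t$ in $x_{t+1}$. Hence a feasible $\mathsf P_T(x)$ attains its minimum when $x\neq0$. It also does so at $x=0$, where its objective vanishes identically.

The finite horizon guarantee \cite[Theorem~2]{chen} is not needed later, but it now follows quickly.

\begin{theorem}\label{thm:open}
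Let $\sigma_w>0$. For each feasible point of $\mathsf P_T(x)$, the causal feedback $\mathbf u=\Pu\Px^{-1}\mathbf x$ is well defined. Started at $x$, it satisfies the state, input and terminal constraints for all admissible uncertainty, and its nominal cost is \eqref{eq:obj}.
\end{theorem}

\begin{proof}
By \eqref{eq:aff}, $\Px$ has the same diagonal blocks as $\Sigma$, so it is invertible. Given a stacked trajectory $(\mathbf x,\mathbf u)$ of \eqref{eq:sys} under this feedback, put $\mathbf v=\Px^{-1}\mathbf x$. Then $\mathbf u=\Pu\mathbf v$, and \eqref{eq:aff} gives $\Sigma\mathbf v=(x,\eta(0),\dots,\eta(T-1))$. So the trajectory is the plan evaluated at $\xi_t=\eta(t)/\sigma_t$. If $\xi_0,\dots,\xi_{t-1}\in\B$, then $\nm{\eta(t)}\le\epsilon_AN(x_t)+\epsilon_BN(u_t)+\sigma_w\le\sigma_t$. By induction $\xi\in\B^T$, and (P2) applies. The nominal trajectory is the case $\xi=0$.
\end{proof}

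\section{Recursive feasibility}\label{sec:rf}
Both closed-loop guarantees come from the following observation.

\begin{lemma}[Substitution]\label{lem:sub}
Take a plan of length $T\ge1$ from $x$, and a successor $x^+=\hat Ax+\hat Bu_0+\eta$. Then $\eta=\sigma_0d$ for some $d\in\B$, and there is a plan of length $T-1$ from $x^+$ with cost
\[
C(d,0,\dots,0)-\ell(x,u_0).
\]
\end{lemma}

\begin{proof}
Condition (P3) at $t=0$ gives $\nm\eta\le\sigma_0$, so $d$ exists. Set $\xi_0=d$, delete stage $0$, and lower all indices by one. The function $x_1$ becomes the constant $x^+$. The recursion in (P1) and the inclusions in (P2) hold for every $\xi_0\in\B$, hence for $d$. Condition (P3) is preserved by \eqref{eq:tri}. The new cost consists of all terms of $C(d,0,\dots,0)$ except the first.
\end{proof}

When the length reaches zero, the terminal set supplies a new plan.

\begin{assumption}\label{as:set}
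There is a matrix $K$ such that, for each $x\in\X_f$, we have $(x,Kx)\in\X\times\U$ and every successor of $x$ under $Kx$ lies in $\X_f$.
\end{assumption}

\begin{lemma}\label{lem:term}
Under Assumption~\ref{as:set}, $J_1^*(x)\le\ell(x,Kx)+V_f((\hat A+\hat BK)x)$ for all $x\in\X_f$.
\end{lemma}

\begin{proof}
Take $u_0=Kx$ and $\sigma_0=\epsilon_A\nm x+\epsilon_B\nm{u_0}+\sigma_w$. Choose signed coordinate vectors $p,q$ with $p^\top x=\nm x$ and $q^\top u_0=\nm{u_0}$. For $\xi_0\in\B$, the triple
\[
(\Delta_A,\Delta_B,w)=(\epsilon_A\xi_0p^\top,\ \epsilon_B\xi_0q^\top,\ \sigma_w\xi_0)
\]
is admissible and gives $\eta=\sigma_0\xi_0$. Thus $x_1=\hat Ax+\hat Bu_0+\sigma_0\xi_0$ is a successor and lies in $\X_f$. We have a plan of length one with the stated cost. Lemma~\ref{lem:plans} applies to it, since $u_0=0$ when $x=0$.
\end{proof}

\begin{theorem}[Recursive feasibility]\label{thm:rf}
Under Assumption~\ref{as:set}, the set $\F$ is compact and $\X_f\subseteq\F\subseteq\X$. At each $x\in\F$, the adaptive horizon controller gives an input in $\U$, and every successor lies in $\F$.
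\end{theorem}

\begin{proof}
Lemma~\ref{lem:term} gives $\X_f\subseteq\F$, and in particular $0\in\F$. By Lemma~\ref{lem:plans}, $\F$ is therefore exactly the set of initial states of plans of lengths $0,\dots,T_{\max}$. This set is compact, and it contains every successor by Lemma~\ref{lem:sub}. Finally, $(x,u)\in\X\times\U$ by (P2).
\end{proof}

\begin{remark}[Decreasing horizon]\label{rem:dec}
Lemmas~\ref{lem:plans} and~\ref{lem:sub} also show that, if the input comes from a feasible point of $\mathsf P_T(x)$ with $T\ge2$, then $\mathsf P_{T-1}(x^+)$ is feasible for every successor $x^+\ne0$. This is \cite[Theorem~3]{chen}, where the condition $x^+\neq0$ appears in the proof but not in the statement. Example~\ref{ex:zero} shows that it is needed. It disappears if constant terms are allowed in the inputs, as suggested in \cite{chen}, because every plan is then available.
\end{remark}

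\section{Input-to-state stability}\label{sec:iss}
We use the notion of stability and the cost assumptions of \cite{chen}.

\begin{definition}[ISS]
Let $\mathcal S$ be compact with the origin in its interior. The closed loop is \emph{ISS in $\mathcal S$} if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every trajectory starting in $\mathcal S$ stays in $\mathcal S$ and satisfies
\[
\nm{x(k)}\le\beta(\nm{x(0)},k)+\gamma\Big(\max_{t\le k}\nm{\eta(t)}\Big).
\]
A function $V$ is an \emph{ISS-Lyapunov function} on $\mathcal S$ if, for some $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and $\alpha_4\in\mathcal K$, it satisfies $\alpha_1(\nm x)\le V(x)\le\alpha_2(\nm x)$ and $V(x^+)-V(x)\le-\alpha_3(\nm x)+\alpha_4(\nm\eta)$ for all $x\in\mathcal S$ and all successors.
\end{definition}

\begin{assumption}\label{as:cost}
The weights $Q,R,Q_f$ are positive definite. With $K$ from Assumption~\ref{as:set}, we have $\ell(x,Kx)+V_f((\hat A+\hat BK)x)\le V_f(x)$ on $\X_f$.
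\end{assumption}

Choose $r>0$ with $r\B\subseteq\X_f$, and set
\[
M=T_{\max}\max_{\X\times\U}\ell+\max_{\X_f}V_f,\qquad c_1=\lambda_{\min}(Q),\qquad c_2=\frac M{r^2},\qquad L=\frac M{\sigma_w}.
\]
Since $r\B\subseteq\X$, we have $M>c_1r^2$, so $\rho=1-c_1/c_2$ lies in $(0,1)$. By (P2), every plan of length $T\le T_{\max}$ satisfies $0\le C\le M$ on the whole cube $\B^T$.

\begin{theorem}[Input-to-state stability]\label{thm:iss}
Let $\sigma_w>0$ and let Assumptions~\ref{as:set} and~\ref{as:cost} hold. For every $x\in\F$ and every successor under the adaptive horizon controller,
\begin{gather}
c_1\nm x^2\le V(x)\le c_2\nm x^2,\label{eq:sand}\\
V(x^+)-V(x)\le-c_1\nm x^2+L\nm\eta.\label{eq:decr}
\end{gather}
Thus $V$ is an ISS-Lyapunov function on $\F$. The closed loop is ISS in $\F$, with
\begin{equation}\label{eq:iss}
\nm{x(k)}\le\sqrt{\frac{c_2}{c_1}}\;\rho^{k/2}\nm{x(0)}+\frac{\sqrt{c_2L}}{c_1}\,\max_{t\le k}\nm{\eta(t)}^{1/2}.
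\end{equation}
\end{theorem}

\begin{proof}
First observe that
\begin{equation}\label{eq:min}
V(y)\text{ is at most the cost of any plan from $y$ of length }0,\dots,T_{\max}.
\end{equation}
For length zero this follows from Lemma~\ref{lem:term} and Assumption~\ref{as:cost}. In particular $V(0)=0$, which settles $y=0$. Lemma~\ref{lem:plans} covers the remaining cases.

Now take the plan selected by the controller at $x$, so that $V(x)=C(0)$. Its first stage gives $V(x)\ge\ell(x,u_0)\ge c_1\nm x^2$. If $\nm x\ge r$, then $V(x)\le M\le c_2\nm x^2$. If $\nm x<r$, then $V(x)\le V_f(x)\le c_2\nm x^2$, because the quadratic form $V_f$ is at most $M$ on $r\B$. This proves \eqref{eq:sand}.

Write the point $d$ of Lemma~\ref{lem:sub} as $d=se$, with $e\in\B$ and $s=\nm\eta/\sigma_0\in[0,1]$. By that lemma, \eqref{eq:min}, and the convexity of $C$,
\begin{equation}\label{eq:key}
\ell(x,u_0)+V(x^+)\le C(se,0,\dots,0)\le(1-s)\,C(0)+s\,C(e,0,\dots,0)\le V(x)+sM.
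\end{equation}
Since $\sigma_0\ge\sigma_w$, we have $sM\le L\nm\eta$, and \eqref{eq:decr} follows.

Together, \eqref{eq:sand} and \eqref{eq:decr} give $V(x^+)\le\rho V(x)+L\nm\eta$. By Theorem~\ref{thm:rf}, $\F$ is a compact invariant neighborhood of the origin, so we may iterate:
\[
c_1\nm{x(k)}^2\le V(x(k))\le\rho^kc_2\nm{x(0)}^2+\frac{L}{1-\rho}\max_{t\le k}\nm{\eta(t)}.
\]
Dividing by $c_1$ and taking square roots gives \eqref{eq:iss}.
\end{proof}

\begin{remark}[Region of attraction]\label{rem:roa}
In \cite{chen}, stability is stated on $\mathcal R=\bigcup_{j=0}^{T_{\max}}\mathcal C_j$. Here $\mathcal C_0=\X_f$, and $\mathcal C_{j+1}$ consists of the states in $\X$ that the closed loop sends into $\mathcal C_j$ for all admissible uncertainty. The controller is defined only on $\F$, and $\X_f\subseteq\F$, so $\mathcal R\subseteq\F$. Hence \eqref{eq:sand}--\eqref{eq:iss} hold along every trajectory starting in $\mathcal R$. The further assertion in \cite{chen} that $\mathcal R$ itself is invariant is false in general (Example~\ref{ex:roa}).
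\end{remark}

\section{Comparison and examples}\label{sec:ex}
\subsection{Comparison to existing proofs}

\paragraph{Feasibility in \cite{chen}}
The original argument recovers the feedback $\Pu\Px^{-1}$ and solves linear equations for a truncated feedback. It forms the new responses by a matrix inversion, identifies their blocks through a sequence of test disturbances, and then checks the tightened inequalities. The converse part of Lemma~\ref{lem:plans} and the substitution in Lemma~\ref{lem:sub} replace all of this. The separate proof that horizon one is exact is replaced by the triple displayed in Lemma~\ref{lem:term}.

\paragraph{Stability in \cite{chen}}
The original argument uses the piecewise quadratic form of each $J_T^*$, treats $T=1$ and $T\ge2$ separately, and concludes with a theorem on discontinuous systems \cite{grune}. It also uses a Lipschitz constant for the tail cost of the current policy, which has to be uniform over all policies the controller may select. Inequality \eqref{eq:key} needs none of these, and its uniformity is the bound $C\le M$. The resulting constant $L$ is explicit but crude, and it grows as $\sigma_w$ decreases.

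\paragraph{Related controllers}
In \cite{buj} the uncertainty bound is fixed, so (P3) does not arise, and stability is proved by the same parametric programming and two-case Lipschitz argument as in \cite{chen}. The proofs in \cite{sieber21,sieber24} check a shifted candidate stage by stage. They rely on terminal conditions that are absent from $\mathsf P_T(x)$.

\subsection{Examples}
Both examples satisfy Assumptions~\ref{as:set} and~\ref{as:cost}. They also satisfy the remaining assumption of \cite{chen}, that $K$ is robustly stabilizing, which we have not needed.

\begin{example}[$\mathcal R$ need not be invariant]\label{ex:roa}
Take $x^+=x+u+w$ with $\epsilon_A=\epsilon_B=0$ and $\sigma_w=1$. Let $\X=\U=[-10,10]$, $\X_f=[-1,1]$, $K=-1$, $Q=R=1$, $Q_f=2$ and $T_{\max}=2$. Since $\sigma_{T-1}\ge1$, the terminal constraint forces $x_T(0)=0$. Hence, on $\X$,
\[
J_1^*(x)=2x^2,\qquad J_2^*(x)=\min_u\{x^2+u^2+2(x+u)^2\}=\tfrac53x^2.
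\]
The second value is attained by the plan with $u_0=-2x/3$, $u_1=-x_1$ and $\sigma_0=\sigma_1=1$. The closed loop is therefore $x^+=x/3+w$. This gives $\mathcal C_1=\{0\}$, $\mathcal C_2=\emptyset$ and $\mathcal R=[-1,1]$. But $x=w=1$ leads to $x^+=4/3$.
\end{example}

\begin{example}[The condition $x^+\ne0$ in Remark~\ref{rem:dec}]\label{ex:zero}
Let $\epsilon_A=0$, $\epsilon_B=0.1$, $\sigma_w=1$, and
\begin{gather*}
\hat A=\begin{bmatrix}0.1&-0.1\\1&1\end{bmatrix},\qquad K=\begin{bmatrix}0&0\\-1&-1\end{bmatrix},\qquad \hat B=Q=R=I,\qquad Q_f=4I,\\
\X=[-10,10]^2,\qquad \U=[-0.01,10]\times[-10,10],\qquad \X_f=[-1.36,1.8]\times[-1.36,1.36].
\end{gather*}
The assumptions hold because, for $x=(y,z)$,
\begin{gather*}
\nm{(\hat A+K+\Delta_BK)x}\le0.1|y-z|+0.1|y+z|=0.2\nm x,\\
\ell(x,Kx)+V_f((\hat A+K)x)=\nm x_2^2+(y+z)^2+0.04(y-z)^2\le3\nm x_2^2.
\end{gather*}

Consider the inputs $u_0=Kx_0$, $u_1=Kx_1$, $u_2=Kx_2+(0.2,0)$, with equality in (P3). From $x=0$ they give $(\sigma_0,\sigma_1,\sigma_2)=(1,1.2,1.28)$, cost $0.2$, and $x_3\in[-1.34,1.74]\times[-1.28,1.28]$. All constraints in (P2) hold strictly. By continuity and Lemma~\ref{lem:plans}, $J_3^*(x)<1$ for small $x\ne0$. An optimal plan of length three then has $\nm{x_1(0)}<1$, so $\Delta_B=0$ and $w=-x_1(0)$ are admissible and give $x^+=0$.

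However, $\mathsf P_2(0)$ is infeasible. A feasible point would give $u_0=0$, $u_1=G\xi_0$ and $x_2=(\sigma_0\hat A+G)\xi_0+\sigma_1\xi_1$ for some matrix $G$. Let $s_1,s_2$ be the $\ell_1$ norms of the rows of $G$. The input constraint gives $s_1\le0.01$, and (P3) gives $\sigma_0\ge1$ and $\sigma_1\ge1+0.1s_2$. The two lower faces of $\X_f$ then require
\[
(0.2-s_1)+1+0.1s_2\le1.36,\qquad (2-s_2)+1+0.1s_2\le1.36.
\]
The first inequality forces $s_2\le1.7$ and the second forces $s_2>1.8$.
\end{example}

\section{Conclusion}
The constraints of lumped uncertainty SLS MPC are preserved when the first normalized disturbance is given a value, and they bound a convex cost on the whole disturbance cube. Under the terminal and cost assumptions of \cite{chen}, and with a positive disturbance bound, these two facts give recursive feasibility and ISS with respect to the lumped uncertainty on the entire feasible set. It would be interesting to see whether the fixed horizon scheme of \cite{sieber24} admits an equally short analysis.

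\begin{thebibliography}{99}
\bibitem{lofberg} J.~L\"ofberg, ``Approximations of closed-loop minimax MPC,'' in \emph{Proc.\ IEEE Conference on Decision and Control}, 2003.
\bibitem{gkm} P.~J. Goulart, E.~C. Kerrigan, and J.~M. Maciejowski, ``Optimization over state feedback policies for robust control with constraints,'' \emph{Automatica}, vol.~42, no.~4, pp.~523--533, 2006.
\bibitem{sls} J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni, ``System level synthesis,'' \emph{Annual Reviews in Control}, vol.~47, pp.~364--393, 2019.
\bibitem{sieber21} J.~Sieber, A.~Zanelli, S.~Bennani, and M.~N. Zeilinger, ``System level disturbance reachable sets and their application to tube-based MPC,'' arXiv:2111.03564, 2021.
\bibitem{buj} M.~Bujarbaruah, U.~Rosolia, Y.~R. St\"urz, and F.~Borrelli, ``A simple robust MPC for linear systems with parametric and additive uncertainty,'' arXiv:2103.12351, 2021.
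\bibitem{chen} S.~Chen, N.~Matni, M.~Morari, and V.~M. Preciado, ``System level synthesis-based robust model predictive control through convex inner approximation,'' arXiv:2111.05509, 2021.
\bibitem{chen24} S.~Chen, V.~M. Preciado, M.~Morari, and N.~Matni, ``Robust model predictive control with polytopic model uncertainty through system level synthesis,'' \emph{Automatica}, 2024.
\bibitem{sieber24} J.~Sieber, A.~Didier, and M.~N. Zeilinger, ``Computationally efficient system level tube-MPC for uncertain systems,'' arXiv:2406.12573, 2024.
\bibitem{gk} P.~J. Goulart and E.~C. Kerrigan, ``Input-to-state stability of robust receding horizon control with an expected value cost,'' \emph{Automatica}, vol.~44, no.~4, 2008.
\bibitem{rmd} J.~B. Rawlings, D.~Q. Mayne, and M.~M. Diehl, \emph{Model Predictive Control: Theory, Computation, and Design}, 2nd ed. Nob Hill, 2017.
\bibitem{grune} L.~Gr\"une and C.~M. Kellett, ``ISS-Lyapunov functions for discontinuous discrete-time systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~59, no.~11, 2014.
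\bibitem{hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, vol.~49, no.~4, pp.~263--265, 1952.
\end{thebibliography}

\appendix
\section{Appendix: a zero disturbance bound}
The proofs in \cite{chen} use $\sigma_w>0$ to invert $\Sigma$. For completeness, we show that Theorem~\ref{thm:rf} also holds for $\sigma_w=0$, and that Theorem~\ref{thm:iss} does too, with a non-explicit constant $L$. The only step of their proofs that uses $\sigma_w>0$ is $sM\le L\nm\eta$, so it suffices to prove \eqref{eq:decr}.

We use Hoffman's bound \cite{hoffman}. For every matrix $G$ there is a constant $h$ with the following property: if $Gz\le g$ and the system $Gz'\le g'$ is solvable, then it has a solution with $\nm{z'-z}\le h\nm{g'-g}$.

Let $W_j(y)$ be the least cost of a plan of length $j$ from $y$. After adding variables that bound the norms, these plans are described by linear inequalities $G_jz\le g_j+E_jy$ with fixed $G_j,g_j,E_j$. The cost is Lipschitz on the compact set of all plans of length $j$. By Hoffman's bound, $W_j$ is therefore Lipschitz on the set where it is finite. Let $L>0$ be a common Lipschitz constant for $0\le j<T_{\max}$.

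Let the plan selected at $x$ have length $T$. Apply Lemma~\ref{lem:sub} to the successor $x^+$, and also to the nominal successor $x^+-\eta$ with $d=0$. It shows that $W_{T-1}$ is finite at both points and that $W_{T-1}(x^+-\eta)\le V(x)-\ell(x,u_0)$. By \eqref{eq:min},
\[
V(x^+)\le W_{T-1}(x^+)\le V(x)-\ell(x,u_0)+L\nm\eta,
\]
which gives \eqref{eq:decr}. \qed

\end{document}
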